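# A Short Proof of First-order Correctness for the Weighted Likelihood Bootstrap

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of Newton and Raftery's theorem that a standardized draw from the weighted likelihood bootstrap, with uniform Dirichlet weights, is asymptotically normal on every Borel set, for almost every data sequence. The proof gives convergence in total variation. We assume independent and identically distributed data, a log-density with two continuous derivatives near the true parameter, an integrable bound on the second derivatives, and the usual score identities with positive definite information. These conditions suffice for the maximizers near the true parameter; for global maximizers we add a condition of Wald's type. The idea is to fix the parameter value and solve the weighted likelihood equation for the weights, which is a linear problem. A change of variables then gives an explicit lower bound on the law of the draw, and this bound is asymptotically the whole normal law. No central limit theorem or Edgeworth expansion is used.

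*Keywords*: BAYESIAN BOOTSTRAP; DIRICHLET WEIGHTS; TILTING; TOTAL VARIATION

## 1. INTRODUCTION

This paper concerns the large sample justification of the weighted likelihood bootstrap (WLB), which approximates a posterior sample by maximizing randomly weighted likelihoods. Newton and Raftery (1994) state two theorems for regular models with independent and identically distributed data and uniform Dirichlet weights. The first is conditional consistency. The second, their main result, is that the conditional probability of any Borel set under the standardized WLB tends to its standard normal probability, for almost every data sequence.

The usual approach linearizes the maximizer in the weights and applies a central limit theorem. That gives convergence in distribution, but it cannot by itself reach every Borel set. It applies equally to multinomial weights, and with these weights and Bernoulli data the standardized maximizer takes only algebraic values, a set of normal probability 0. The only proof that we know to cover all Borel sets is that of Pompe (2021). It passes through an Edgeworth expansion of the density, needs extra conditions, and holds in probability rather than almost surely.

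We work in the opposite direction. Instead of asking which parameter value the weights produce, we ask how to tilt the weights so that they produce a prescribed value. The answer is explicit, and so is the effect of the tilt on the exponential density. The normal density then appears on completing a square.

Section 2 constructs the tilt, and Section 3 derives from it a finite sample inequality. The two theorems, with their conditions, are stated and proved in Section 4. Section 5 treats misspecified models and Section 6 discusses earlier work.

## 2. THE METHOD

In this section and the next the data $x_1,\ldots,x_n$ are fixed. Write $\ell_i(\theta)=\log f_\theta(x_i)$ for $\theta\in\Theta\subset R^k$, with gradient $\dot\ell_i$ and Hessian $\ddot\ell_i$. Let $B$ be a closed ball, on a neighbourhood of which each $\ell_i$ is twice continuously differentiable. For a vector $y$ of positive weights, let $\tilde\theta(y)$ be a measurable choice of maximizer of $\sum y_i\ell_i(\theta)$ over $B$. Multiplying all the weights by a constant changes nothing, so a WLB draw with uniform Dirichlet weights is $\tilde\theta_n=\tilde\theta(Y)$, where $Y_1,\ldots,Y_n$ are independent standard exponential variables.

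Let $\hat\theta_n=\tilde\theta(1,\ldots,1)$ and $I_n(\theta)=-n^{-1}\sum\ddot\ell_i(\theta)$. Suppose that $\hat\theta_n$ is interior to $B$ and that $I_n(\hat\theta_n)$ is positive definite. Put $R=\{nI_n(\hat\theta_n)\}^{1/2}$ and

$$T(y)=R\{\tilde\theta(y)-\hat\theta_n\},\qquad \theta_t=\hat\theta_n+R^{-1}t,\qquad b_i(t)=R^{-1}\dot\ell_i(\theta_t),\qquad a_i=b_i(0).$$

Then $\sum a_i=0$, and $b_i$ has derivative $\dot b_i(t)=R^{-1}\ddot\ell_i(\theta_t)R^{-1}$. We want the law of $T(Y)$.

Call $y$ *regular* if its entries are positive and $\sum y_i\ddot\ell_i$ is negative definite throughout $B$. The weighted log-likelihood is then strictly concave on $B$, so $\sum y_ib_i(t)=0$ with $\theta_t\in B$ forces $T(y)=t$.

For $u\in R^k$ define the *tilted weights*

$$Y_i^u=Y_i(1-a_i^{\mathrm T}u).$$

The equation $\sum Y_i^ub_i(t)=0$ is linear in $u$. When $K(t)=\sum Y_ib_i(t)a_i^{\mathrm T}$ is invertible, its solution is

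$$h(t)=K(t)^{-1}\sum Y_ib_i(t).\tag{1}$$

Let $U=U(Y)$ be the open set of $t$ for which $\theta_t$ is interior to $B$, $K(t)$ is invertible and $Y^{h(t)}$ is regular. By construction

$$T(Y^{h(t)})=t\qquad (t\in U),\tag{2}$$

so $h$ is one to one on $U$. Differentiating $\sum Y_i^{h(t)}b_i(t)=0$ shows that $h$ has the continuous, non-singular derivative

$$\dot h(t)=K(t)^{-1}\sum Y_i^{h(t)}\dot b_i(t)\qquad(t\in U).\tag{3}$$

## 3. EXACT PROPERTIES

Let $H$ be the set of $u$ with $a_i^{\mathrm T}u<1$ for all $i$, and put

$$S=\sum Y_ia_i,\qquad \Lambda(u)=\exp(u^{\mathrm T}S)\prod(1-a_i^{\mathrm T}u).$$

For $u\in H$ and measurable $g\ge0$, the substitution $z_i=y_i(1-a_i^{\mathrm T}u)$ in $\int g(z)\exp(-\sum z_i)\,\mathrm dz$ gives

$$E\,g(Y)=E\{g(Y^u)\Lambda(u)\}.\tag{4}$$

Let $Z$ be a standard normal vector in $R^k$, with density $\phi$. Define

$$Q(t)=\phi\{t+h(t)\}\,\Lambda\{h(t)\}\,|\det\dot h(t)|\qquad(t\in U),$$

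and $Q(t)=0$ otherwise.

**Lemma 1.** In the setting of Section 2, every Borel set $A\subset R^k$ satisfies

$$|P\{T(Y)\in A\}-P(Z\in A)|\le\int E\{\phi(t)-Q(t)\}^+\,\mathrm dt.\tag{5}$$

*Proof.* Since $\phi$ integrates to 1,

$$
\begin{aligned}
P\{T(Y)\in A\}&\ge\int_H E\big[\mathbf 1_A\{T(Y)\}\,\phi\{T(Y)+u\}\big]\,\mathrm du\\
&=E\int_H\mathbf 1_A\{T(Y^u)\}\,\phi\{T(Y^u)+u\}\,\Lambda(u)\,\mathrm du\\
&\ge E\int_A Q(t)\,\mathrm dt .
\end{aligned}
$$

The second line is equation (4) and Tonelli's theorem. For the third, hold $Y$ fixed, restrict the integral to $h(U)\subset H$, substitute $u=h(t)$ and use equation (2). Hence $P(Z\in A)-P\{T(Y)\in A\}$ is at most the right-hand side of inequality (5). Applying this to the complement of $A$ bounds the opposite difference. ∎

It remains to show that $Q(t)\to\phi(t)$ in probability at each fixed $t$. No uniformity in $t$ is needed.

## 4. ASYMPTOTIC ACCURACY

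### 4.1. *Conditions and Results*

Let $x_1,x_2,\ldots$ be independent with density $f_{\theta_0}$, and independent of $Y_1,Y_2,\ldots$.

*Condition 1.* On an open neighbourhood of $\theta_0$ in $R^k$, contained in $\Theta$, the function $\ell_1$ is almost surely twice continuously differentiable, with $\|\ddot\ell_1(\theta)\|\le G(x_1)$ and $E\,G(x_1)<\infty$.

*Condition 2.* We have $E\dot\ell_1(\theta_0)=0$ and $E\{\dot\ell_1(\theta_0)\dot\ell_1(\theta_0)^{\mathrm T}\}=-E\ddot\ell_1(\theta_0)=I(\theta_0)$, a finite positive definite matrix.

Newton and Raftery refer for their conditions to Newton (1991), which we have not seen. Their reply to the discussion describes the conditions as essentially those of the arguments of Cramér (1946) and Foutz (1977). Cramér's conditions, which include an integrable bound on third derivatives, imply conditions 1 and 2.

The matrix $J(\theta)=-E\ddot\ell_1(\theta)$ is continuous by dominated convergence. Fix $c>0$ and a closed ball $B$ centred at $\theta_0$, inside the neighbourhood of condition 1, on which all eigenvalues of $J(\theta)$ exceed $2c$.

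Local conditions cannot control global maximizers, which need not even exist. For these we use the property on which the consistency proof of Wald (1949) rests.

*Condition 3.* The set $\Theta\setminus B$ is covered by finitely many sets $V$, for each of which there is an integrable $m_V(x_1)$ with negative mean such that $\ell_1(\theta)-\ell_1(\theta_0)\le m_V(x_1)$ for all $\theta\in V$.

Both theorems below hold under conditions 1 and 2 when $\hat\theta_n$ and $\tilde\theta_n$ are maximizers over $B$. They hold under conditions 1–3 when these are maximizers over $\Theta$.

**Theorem 1.** For almost every data sequence, $\hat\theta_n\to\theta_0$, and $\tilde\theta_n-\hat\theta_n\to0$ in conditional probability given the data.

**Theorem 2.** For almost every data sequence,

$$\sup_A\Big|P\big[\{nI_n(\hat\theta_n)\}^{1/2}(\tilde\theta_n-\hat\theta_n)\in A\mid x_1,\ldots,x_n\big]-P(Z\in A)\Big|\to0,$$

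where the supremum is over all Borel sets $A\subset R^k$.

We use the uniform strong law (Jennrich (1969), theorem 2). Let $\xi_i$ be independent and identically distributed. If $g(\theta,\xi)$ is measurable in $\xi$, continuous in $\theta$ on a compact set, and bounded in norm by an integrable function of $\xi$, then almost surely $n^{-1}\sum g(\theta,\xi_i)\to E\,g(\theta,\xi_1)$ uniformly on that set.

### 4.2. *Proof of Theorem 1*

Apply the ordinary and uniform strong laws to the pairs $(x_i,Y_i)$. With probability 1, both for $v_i=1$ and for $v_i=Y_i$,

$$g_n:=\frac1n\sum v_i\dot\ell_i(\theta_0)\to0,\qquad \frac1n\sum v_iG(x_i)\to E\,G(x_1),\qquad \sup_{B}\Big\|\frac1n\sum v_i\ddot\ell_i+J\Big\|\to0.\tag{6}$$

For large $n$ the eigenvalues of $n^{-1}\sum v_i\ddot\ell_i$ are therefore below $-c$ on $B$. A maximizer $\theta$ over $B$ then satisfies

$$0\le n^{-1}\sum v_i\{\ell_i(\theta)-\ell_i(\theta_0)\}\le|g_n|\,|\theta-\theta_0|-\tfrac12c|\theta-\theta_0|^2,$$

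so that

$$|\theta-\theta_0|\le2|g_n|/c\to0.\tag{7}$$

Under condition 3, the strong law also makes each $\sum v_im_V(x_i)$ negative for large $n$. The maximizers over $\Theta$ and over $B$ then coincide. By Fubini's theorem, for almost every data sequence all these statements hold almost surely in the weights, and hence in conditional probability. ∎

### 4.3. *Proof of Theorem 2*

By the last paragraph we need only consider maximizers over $B$. For almost every data sequence, $\hat\theta_n\to\theta_0$ and $I_n(\hat\theta_n)\to I(\theta_0)$. Thus lemma 1 applies for large $n$, and $\|R^{-1}\|^2=O(1/n)$. Also, almost surely,

$$n^{-1}\sum|\dot\ell_i(\hat\theta_n)-\dot\ell_i(\theta_0)|^2\to0.\tag{8}$$

If $E\sup_B|\dot\ell_1|^2<\infty$, this is immediate from the uniform strong law. Appendix A shows that conditions 1 and 2 alone suffice.

The strong law gives $n^{-1}\sum\dot\ell_i(\theta_0)\dot\ell_i(\theta_0)^{\mathrm T}\to I(\theta_0)$, and hence $\max_{i\le n}|\dot\ell_i(\theta_0)|^2=o(n)$. With result (8), and writing Id for the identity matrix, we obtain

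$$\sum a_ia_i^{\mathrm T}\to\mathrm{Id},\qquad\max_i|a_i|\to0.\tag{9}$$

Fix a data sequence with these properties, and fix $t$. From now on limits are in probability with respect to the weights. We examine the ingredients of $Q(t)$ in turn.

*The tilt.* By result (6), $\sum Y_i\dot b_i\to-\mathrm{Id}$ uniformly on the segment from 0 to $t$. Hence $\sum Y_ib_i(t)=S-t+o_p(1)$. Here $S=O_p(1)$, because $ES=\sum a_i=0$ and $E|S|^2=\sum|a_i|^2\to k$. Next,

$$K(t)=\sum a_ia_i^{\mathrm T}+\sum(Y_i-1)a_ia_i^{\mathrm T}+\sum Y_i\{b_i(t)-a_i\}a_i^{\mathrm T}\to\mathrm{Id}.$$

Indeed the second sum has mean-squared Frobenius norm $\sum|a_i|^4\to0$, and the third has norm at most $|t|\,\|R^{-1}\|^2\max|a_i|\sum Y_iG(x_i)\to0$. Writing $h=h(t)$, equation (1) gives

$$h=S-t+o_p(1)=O_p(1),\qquad\eta:=\max_i|a_i^{\mathrm T}h|\to0.\tag{10}$$

*The Jacobian.* Replacing $Y$ by $Y^h$ changes $n^{-1}\sum Y_i\ddot\ell_i$ by at most $\eta\,n^{-1}\sum Y_iG(x_i)\to0$, uniformly on $B$. So the last limit in result (6) also holds for $v_i=Y_i^h$, and these weights are positive when $\eta<1$. It follows that $P(t\in U)\to1$ and, by equation (3), that $\dot h(t)\to-\mathrm{Id}$.

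*The change of measure.* For $|z|\le\frac12$ we have $|\log(1-z)+z+z^2/2|\le|z|^3$. Since $\sum a_i=0$, results (9) and (10) give

$$\log\Lambda(h)=h^{\mathrm T}S-\tfrac12\{1+O(\eta)\}\sum(a_i^{\mathrm T}h)^2=h^{\mathrm T}(t+h)-\tfrac12|h|^2+o_p(1).$$

Combining the three, with probability tending to 1,

$$Q(t)=(2\pi)^{-k/2}\exp\big\{-\tfrac12|t+h|^2+h^{\mathrm T}(t+h)-\tfrac12|h|^2+o_p(1)\big\}=\phi(t)\exp\{o_p(1)\}.$$

Now $0\le\{\phi(t)-Q(t)\}^+\le\phi(t)$. Dominated convergence, first in the weights and then in $t$, sends the right-hand side of inequality (5) to 0. ∎

### 4.4. *Other Choices of Root*

Under conditions 1 and 2 the likelihood is eventually strictly log-concave on $B$, and so is the weighted likelihood with conditional probability tending to 1. A strongly consistent root of the likelihood equation therefore equals the maximizer over $B$ eventually. A conditionally consistent root of the weighted equation equals the weighted maximizer over $B$ with conditional probability tending to 1. Theorem 2 thus holds for any such roots. In particular it holds for the global maximizers whenever they are consistent in these senses, whether or not condition 3 is satisfied.

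## 5. EXTENSION TO MISSPECIFIED MODELS

Let the data be independent with any common law. Keep condition 1, and replace condition 2 by the requirements that $E\dot\ell_1(\theta_0)=0$ and that $\Sigma=E\{\dot\ell_1(\theta_0)\dot\ell_1(\theta_0)^{\mathrm T}\}$ and $J_0=J(\theta_0)$ be finite and positive definite. In Section 2 take

$$R=n^{1/2}\Sigma^{-1/2}J_0,\qquad b_i(t)=(n\Sigma)^{-1/2}\dot\ell_i(\theta_t).$$

Lemma 1 is unaffected. We again have $\sum a_ia_i^{\mathrm T}\to\mathrm{Id}$, $\sum Y_i\dot b_i\to-\mathrm{Id}$ and $\|\dot b_i\|\le O(1/n)\,G(x_i)$, so Section 4 applies as before.

For almost every data sequence, the conditional law of $n^{1/2}(\tilde\theta_n-\hat\theta_n)$ therefore tends in total variation to $N(0,J_0^{-1}\Sigma J_0^{-1})$. This holds for maximizers over $B$, and over $\Theta$ if condition 3 is added. The limit is the one found by Lyddon *et al.* (2019).

## 6. DISCUSSION

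We have reduced first-order correctness to a linear equation for the weights, one change of variables and a limit in probability at a single point. Working from below spares us any estimate of the tails of the WLB, and any treatment of the weights for which the maximizer behaves badly. Their probability must vanish because the lower bound already accounts for all the mass.

The original proof (Newton, 1991) adapts Foutz's inverse function argument for consistency and Cramér's expansion for normality. Lyddon *et al.* (2019) follow it for misspecified models, and Rosen and Xu (2026) build on it for constrained parameters. A brief version of the expansion argument appears in Gotwalt *et al.* (2018), and Chatterjee and Bose (2005) treat general weights. If only convergence in distribution is wanted, and the Lindeberg–Feller theorem is taken as given, that route is about as short as ours. The saving is for the theorem as stated, on all Borel sets.

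The closest earlier result is corollary 1 of Pompe (2021), which gives convergence in total variation with probability tending to 1. It assumes three derivatives, further moment conditions, and linear independence of the first and second derivatives of the log-density as functions of the observation. Pompe's expansion also supplies the second-order term and allows prior penalties and other weight distributions, none of which is attempted here.

The ingredients of our argument are borrowed, although we have not seen them combined for the WLB. Adjusting weights to satisfy an estimating equation is the device of nonparametric tilting (Efron, 1981) and empirical likelihood (Owen, 1990), and the linear adjustment is that of survey calibration (Deville and Särndal, 1992). Tilting and Jacobians underlie the density formulae for $M$-estimates of Field (1982) and Almudevar *et al.* (2000). The expansion of $\Lambda$ is Le Cam's local asymptotic normality for exponential scale parameters, and averaging over a local shift is familiar from proofs of Hájek's convolution theorem (van der Vaart (1998), chapters 7 and 8). Davydov *et al.* (1998) obtain convergence in variation from families of transformations of the underlying space. The passage from a lower bound to total variation is the argument of Scheffé (1947).

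## APPENDIX A: PROOF OF RESULT (8)

Write $s_i=\dot\ell_i(\theta_0)$, $D_n=\sum_{i\le n}s_i$, $G_i=G(x_i)$ and $\sigma^2=E|s_1|^2$. By condition 1 and inequality (7), the left-hand side of result (8) is eventually at most

$$4c^{-2}n^{-3}|D_n|^2\sum_{i\le n}G_i^2.\tag{11}$$

Let $N$ run through the powers of 2, and put $W_{n,N}=|D_n|^2\sum_{i\le n}G_i^2\mathbf 1(G_i\le N)$. For fixed $N$ this is a non-negative submartingale in $n$, because $|D_n|^2$ is a submartingale and the second factor is non-negative and non-decreasing.

In $E\,W_{N,N}$, the terms containing $s_j^{\mathrm T}s_l$ with $j\ne l$ vanish, since one of these two centred vectors is independent of the other factors. Doob's maximal inequality therefore gives

$$P\Big(\max_{n\le N}W_{n,N}>\epsilon N^3\Big)\le\frac{E\,W_{N,N}}{\epsilon N^3}\le\frac1\epsilon E\Big\{\Big(\frac{\sigma^2}{N}+\frac{|s_1|^2}{N^2}\Big)G_1^2\,\mathbf 1(G_1\le N)\Big\}.$$

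Summing the two geometric series in $N$ gives a total of at most $\epsilon^{-1}\sigma^2(2EG_1+4/3)<\infty$. By the Borel–Cantelli lemma, $N^{-3}\max_{n\le N}W_{n,N}\to0$ almost surely. Since $EG_1<\infty$, almost surely $\max_{i\le N}G_i\le N$ for large $N$, so the truncation eventually has no effect. Taking $N/2<n\le N$ shows that expression (11) tends to 0. ∎
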